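# Learning can lag prediction by a factor of two: Sharp relaxation times for the Fisher information rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riechers proposed that the myopic Fisher information rate of a stochastic process relaxes on the same timescales as its myopic entropy rate. We determine how much of this correspondence holds. For every monotone hidden Markov model, a class that is open for any number of states and symbols, we find both relaxation times exactly. The Fisher time is strictly longer, and the ratio of the two comes arbitrarily close to two. We then prove that two is the limit. This bound holds for every minimal finite hidden Markov model, with no positivity or mixing assumption, and at almost every parameter of any regular family of stationary processes. The optimal factor is one for finite ε-machines, while no finite factor holds for arbitrary nonminimal models. We also disprove the conjecture that the information rate saturates at the cryptic order.

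---

A forecaster who knows the climate uses the weather record to work out what tomorrow will bring. A climatologist uses the same record to work out the climate. Each settles into a steady level of performance once the record is long enough. Do they need records of the same length?

Ref. [1] gave a reason to think so. It expressed the uncertainty of the next observation, and the Fisher information carried by that observation, through powers of one operator on belief states. It concluded that the two quantities share their relaxation timescales. However, the operator acts on a different vector in each case, and a slow mode that is visible to one vector can be invisible to the other.

Here we show that this happens robustly, even in one of the examples of Ref. [1], and we find the largest discrepancy that it can cause.

## I. Introduction to the two relaxation times

Consider stationary processes on a finite alphabet, indexed by $\theta$ in an open subset $\Theta$ of Euclidean space. Write $P(w)$ for the probability of a word $w$, assumed differentiable in $\theta$, and set $\ell(w)=\ln P(w)$. The Fisher information matrix, the myopic information rate and the myopic entropy rate are

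$$
F_L=\mathbb E\big[\nabla\ell(X_{1:L})\,\nabla\ell(X_{1:L})^\top\big],\qquad f_L=F_L-F_{L-1},\qquad h_L=\mathrm H[X_L\mid X_{1:L-1}].
$$

The last of these decreases to the entropy rate $h$. Logarithms are natural.

**Definition 1.** The *relaxation times* $\tau_F$ and $\tau_H$ are given by

$$
e^{-1/\tau_F}=\limsup_{L\to\infty}\|f_{L+1}-f_L\|^{1/L},\qquad e^{-1/\tau_H}=\limsup_{L\to\infty}(h_L-h_{L+1})^{1/L}.
$$

A time is zero if the upper limit is zero, and infinite if the upper limit is at least one.

When $\tau_F$ is finite, the information rate $f=\lim f_L$ exists, and $\|f_L-f\|$ has the same decay exponent as the increments. The same is true of $h_L-h$.

Ref. [2] showed that $f_L=f$ beyond the Markov order. At infinite Markov order, exponential upper bounds are known for the entropy of hidden Markov models under positivity or path-mergeability [3, 4], and for their conditional scores under positivity [5, 6]. Those bounds do not compare the two true exponents. The almost-sure loss of memory is governed by a gap between Lyapunov exponents [7, 8], and we borrow from that literature the use of second exterior powers.

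The closest analog of our results is Gaussian. For a stationary Gaussian process with unknown mean and partial autocorrelations $\alpha_L$, the classical Levinson–Durbin recursion [9] gives

$$
f_{L+1}/f_L=\frac{1-\alpha_L}{1+\alpha_L},\qquad h_L-h_{L+1}=-\tfrac12\ln(1-\alpha_L^2).
$$

Information thus responds to residual dependence at first order, and entropy at second order.

Below, $c$ and $C$ denote positive constants independent of words and lengths, and $\asymp$ means equality up to such factors. The norm of a matrix is the sum of the absolute values of its entries.

## II. Preview of our results

An $n$-state hidden Markov model (HMM) consists of nonnegative matrices $T_x$ with stochastic sum, together with a stationary distribution $\pi$ for that sum. Both are taken to be differentiable in $\theta$. Then $P(w)=\pi T_w\mathbf 1$, where $T_w=T_{x_1}\cdots T_{x_L}$. We write $Z_t$ for the hidden state after the symbol $X_t$.

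**Definition 2.** An HMM is *monotone* if $(T_x)_{ij}=K_{ij}O_{jx}$, where the transition matrix $K$ and the emission matrix $O$ are stochastic, with positive entries and positive $2\times2$ minors. States and symbols are labeled by consecutive integers, and there are at least two of each.

Such pairs $(K,O)$ form a nonempty open set in every size: take entries $e^{\varepsilon ij}$ with $\varepsilon>0$ and normalize the rows. They include every positively correlated ergodic binary Markov chain seen through a noisy, informative binary symmetric channel.

Let $\wedge^2M$ be the matrix of $2\times2$ minors of $M$, and define

$$
\delta(w)=\frac{\|\wedge^2T_w\|}{P(w)^2},\qquad m_k(L)=\sum_{|w|=L}P(w)\,\delta(w)^k. \tag{1}
$$

Our first result is the lower bound.

**Theorem 1.** *Consider a monotone HMM with $K$ unknown, and $O$ either known or unknown. The limits $\rho_k=\lim m_k(L)^{1/L}$ exist and satisfy $0<\rho_1^2\le\rho_2<\rho_1<1$. Moreover,*

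$$
e^{-1/\tau_F}=\rho_1,\qquad e^{-1/\tau_H}=\rho_2,\qquad\text{so that}\qquad \tau_H<\tau_F\le2\tau_H .
$$

*For fixed $K$, the ratio $\tau_F/\tau_H$ tends to $2$ as $\max_{i,x}|\ln(O_{ix}/O_{1x})|\to0$.*

Two upper bounds match it. The first holds at each individual parameter and allows any pattern of zero transitions.

**Definition 3.** An HMM is *minimal* at $\theta$ if the rows $\pi T_w$ span $\mathbb R^n$ and the columns $T_w\mathbf 1$ span $\mathbb R^n$, as $w$ ranges over all words.

**Theorem 2.** *Suppose that a finite HMM is minimal at $\theta$, and that $h_L-h=O(r^{2L})$ there for some $0<r<1$. Then $\|f_{L+1}-f_L\|=O(L^6r^L)$. In particular, $\tau_F\le2\tau_H$.*

The second requires no hidden-state structure.

**Definition 4.** A family is *regular* if each $P(w)$ is either identically zero or positive and $C^2$, and if on each compact subset of $\Theta$ the numbers

$$
M_L=\Big(1+\sup_{\theta}\max_{j\le L+2}\mathbb E\big[\|\nabla\ell(X_{1:j})\|^4+\|\nabla^2\ell(X_{1:j})\|^2\big]\Big)^{1/2}
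$$

grow subexponentially in $L$.

Every $C^2$ family of finite HMMs with a fixed zero pattern is regular, with $M_L=O(L^2)$, whether or not it is minimal.

**Theorem 3.** *In any regular family, for Lebesgue-almost every $\theta$ and all sufficiently large $L$,*

$$
\|f_{L+2}-f_{L+1}\|\le CL^2M_L\sqrt{h_{L+1}-h_{L+2}},
$$

*where $M_L$ refers to a compact neighborhood of $\theta$. In particular, $\tau_F\le2\tau_H$ almost everywhere.*

Together with the examples in Sec. VII, these theorems give the following picture.

| Class | Best constant in $\tau_F\le C\tau_H$ |
|---|---|
| Finite ε-machines | $1$ |
| Minimal finite HMMs | $2$ |
| Regular families, at almost every parameter | $2$ |
| All finite HMMs, at every parameter | none |

Sec. III derives the identity behind all three theorems, and Secs. IV–VI prove them in order. Sec. VII works through examples, including the counterexample on cryptic order.

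## III. Dependence across a window

A prime will denote the derivative in a fixed parameter direction, and $f_L$ the corresponding scalar information. By polarization, upper bounds in finitely many directions give upper bounds on the matrix. A nonnegative differentiable function has zero derivative wherever it vanishes, so words of probability zero contribute nothing.

Let $W=X_{1:L}$ be a window, with neighbors $A=X_0$ and $B=X_{L+1}$. We compare the true law with the law that makes the neighbors conditionally independent:

$$
Q(awb)=\frac{P(aw)P(wb)}{P(w)},\qquad \iota(awb)=\ln\frac{P(awb)}{Q(awb)}.
$$

The entropy increment is the relative entropy between these laws. With Pinsker's inequality,

$$
h_{L+1}-h_{L+2}=\mathbb E\,\iota,\qquad \sum_{a,w,b}|P-Q|\le\sqrt{2(h_{L+1}-h_{L+2})}. \tag{2}
$$

For the information increment, introduce the conditional scores

$$
s_A=\ell'(AW)-\ell'(W),\qquad s_B=\ell'(WB)-\ell'(W),\qquad s_{AB}=\ell'(AWB)-\ell'(W).
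$$

The score of a subword is the conditional expectation of the score of the whole word. With stationarity, this gives

$$
f_{L+2}-f_{L+1}=\mathbb E[s_{AB}^2-s_A^2-s_B^2],\qquad \mathbb E[s_{AB}s_A]=\mathbb E s_A^2,\qquad \mathbb E[s_{AB}s_B]=\mathbb E s_B^2.
$$

Now expand the square of $\iota'=s_{AB}-s_A-s_B$. Since $s_As_B$ has mean zero under $Q$, we obtain

$$
\boxed{\;f_{L+2}-f_{L+1}=\mathbb E[(\iota')^2]-2\sum_{a,w,b}(P-Q)\,s_As_B.\;} \tag{3}
$$

The last term is linear in $P-Q$, whereas the entropy increment is quadratic when the dependence is weak. For the lower bound, we must show that this linear term does not cancel. For the upper bounds, we must control $\iota'$ knowing only that $\iota$ is small.

## IV. Monotone models and the lag of learning

We now prove Theorem 1.

### A. Two moments of memory

By the Cauchy–Binet formula, $\wedge^2$ respects products. Both $T_x$ and $\wedge^2T_x$ have positive entries. In a nonempty product drawn from a finite family of positive matrices, any two entries agree up to a constant factor. Hence

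$$
P(uv)\asymp P(u)P(v),\qquad \delta(uv)\asymp\delta(u)\delta(v).
$$

It follows that $m_k(L+L')\asymp m_k(L)m_k(L')$. Fekete's lemma, applied in both directions, gives $m_k(L)\asymp\rho_k^L$ with $\rho_k>0$.

For a positive matrix, let $D(M)=\max\ln\big(M_{ik}M_{jl}/(M_{il}M_{jk})\big)$. Birkhoff's contraction theorem [10] states that $D(MN)\le D(M)\tanh(D(N)/4)$. Thus $\delta(w)\le C\kappa^{|w|}$ for some $\kappa<1$. This gives $\rho_1\le\kappa$ and $\rho_2\le\kappa\rho_1$. Jensen's inequality gives $\rho_1^2\le\rho_2$.

### B. Entropy follows the second moment

Cauchy–Binet also gives

$$
P(awb)-Q(awb)=\frac{(\pi\wedge\pi T_a)\,(\wedge^2T_w)\,(\mathbf 1\wedge T_b\mathbf 1)}{P(w)}, \tag{4}
$$

where $(p\wedge q)_{ij}=p_iq_j-p_jq_i$ for $i<j$. In particular, $|P-Q|\le CP(w)\delta(w)$.

Call a vector *steep* if its successive differences are bounded below by a positive constant independent of $w$. We use a standard fact about total positivity [11]: the rows of a stochastic matrix with nonnegative $2\times2$ minors increase in the stochastic order. If the minors are positive, successive rows are also distinct. Summation by parts then shows that the matrix maps steep vectors to steep vectors.

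Let $\varphi$ and $\chi$ be steep functions on the alphabet. Multiply Eq. (4) by $\varphi(a)\chi(b)$ and sum over $a$ and $b$. The two outer vectors then have entries

$$
\pi_i\pi_j\big[(O\varphi)_j-(O\varphi)_i\big]\qquad\text{and}\qquad (KO\chi)_j-(KO\chi)_i .
$$

All of these are at least $c$. Since $\wedge^2T_w$ is positive,

$$
\sum_{a,b}(P-Q)(awb)\,\varphi(a)\chi(b)\ge c\,P(w)\delta(w). \tag{5}
$$

Taking $\varphi(x)=\chi(x)=x$ shows that $\sum_{a,b}|P-Q|\asymp P(w)\delta(w)$. Also $P(awb)\asymp Q(awb)\asymp P(w)$, so relative entropy is comparable to the $\chi^2$ divergence. Therefore

$$
h_{L+1}-h_{L+2}\asymp\sum_{a,w,b}\frac{(P-Q)^2}{Q}\asymp\rho_2^L. \tag{6}
$$

### C. Information follows the first moment

Word probabilities and entries of $\wedge^2T_w$ are sums of products of $O(L)$ positive factors, so their logarithmic derivatives are $O(L)$. Divide Eq. (4) by $Q$ to obtain $e^\iota-1$, and differentiate. Since $e^\iota\asymp1$, we get $|\iota'|\le CL\delta(w)$. Eq. (3) then yields, in every direction,

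$$
\mathbb E[(\iota')^2]\le CL^2\rho_2^L,\qquad |f_{L+2}-f_{L+1}|\le CL^2\rho_1^L. \tag{7}
$$

For the lower bound, we choose the direction that applies a uniform field to the hidden chain. Let $R_{ij}=K_{ij}e^{\vartheta j}$ have Perron eigenvalue $\Lambda$, with left and right eigenvectors $l$ and $r$ normalized by $lr=1$. The matrices with entries $R_{ij}r_j/(\Lambda r_i)$ form a smooth curve of stochastic matrices through $K$. Their stationary path probabilities are

$$
\Lambda^{-N}\,l_{z_0}R_{z_0z_1}\cdots R_{z_{N-1}z_N}\,r_{z_N}.
$$

At $\vartheta=0$ take $l=\pi$ and $r=\mathbf 1$, and put $\zeta_j=j-\mathbb EZ_0$. Differentiating the eigenvector equations gives

$$
\Lambda'=\mathbb EZ_0,\qquad (I-K)r'=K\zeta,\qquad l'(I-K)=\pi\operatorname{diag}(\zeta).
$$

Solve these by geometric series. Up to constants, $r'_i=\sum_{t>0}\mathbb E[\zeta_{Z_t}\mid Z_0=i]$ and $l'_i/\pi_i=\sum_{t\le0}\mathbb E[\zeta_{Z_t}\mid Z_0=i]$. The constants cancel in the path score, which has mean zero. Conditioning that score on an observed word $y$ gives the absolutely convergent series

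$$
\ell'(y)=\sum_{t\in\mathbb Z}\big(\mathbb E[Z_t\mid y]-\mathbb EZ_0\big).
$$

Consequently $s_B=\sum_t\big(\mathbb E[Z_t\mid w,b]-\mathbb E[Z_t\mid w]\big)$.

Given $W=w$, the joint law of $(Z_t,B)$ is a product of positive diagonal matrices, copies of $K$ or $K^\top$, and a final factor $O$. Its $2\times2$ minors are nonnegative. Each term of $s_B$ is therefore nondecreasing in $b$.

For $t=L+1$, the joint law is $\operatorname{diag}(\eta)O$, where $\eta$ is the law of $Z_{L+1}$ given $w$. Its minors are positive, so this term is strictly increasing in $b$. All entries of $\eta$ are at least $c$, so compactness makes the term steep. Hence $s_B$ is steep in $b$.

The same argument shows that $s_A$ is steep in $a$, using $t=0$ and $\eta_i=\pi_i(T_w\mathbf 1)_i/P(w)\ge c$. Eqs. (3), (5) and (7) now give

$$
f_{L+1}-f_{L+2}\ \ge\ c\rho_1^L-CL^2\rho_2^L. \tag{8}
$$

Since $\rho_2<\rho_1$, Eqs. (6)–(8) identify both relaxation times.

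### D. Approaching the factor of two

The positive matrix $\wedge^2K$ has Perron eigenvalue $e^{-\gamma}\in(0,1)$, the modulus of the second eigenvalue of $K$. Suppose that $|\ln(O_{ix}/O_{1x})|\le\varepsilon<\gamma/4$ for all $i$ and $x$. Entrywise comparison in Eq. (1) gives

$$
c\,e^{-(\gamma+4\varepsilon)L}\le\delta(w)\le C\,e^{-(\gamma-4\varepsilon)L}.
$$

Therefore

$$
\frac{\tau_F}{\tau_H}=\frac{\ln\rho_2}{\ln\rho_1}\ \ge\ 2\,\frac{\gamma-4\varepsilon}{\gamma+4\varepsilon}.
$$

This completes the proof of Theorem 1. ∎

## V. Minimal hidden Markov models

Once zero transitions are allowed, $P(uv)$ can be exponentially smaller than $P(u)P(v)$. Memory that seemed lost within $u$ and within $v$ can then return when the two words are joined, and the preceding argument fails.

To prove Theorem 2, we surround each position of a word with a *core* that contains every such event. Long cores turn out to be improbable, while outside the core the losses of memory multiply.

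We may assume $n\ge2$. Since $\pi T_w\le\pi$ entrywise, minimality forces $\pi>0$. Vanishing entries have vanishing derivatives, so

$$
|T_x'|\le CT_x,\qquad |\pi'|\le C\pi
$$

entrywise. Thus $s_A$, $s_B$ and $\iota'$ are all $O(L)$. By Eqs. (2) and (3), it suffices to prove

$$
\mathbb E|\iota'|\le CL^5r^L. \tag{9}
$$

### A. Entropy controls the second singular value

Let $\sigma(u)$ be the second singular value of $T_u$. We first show that

$$
\sum_{|u|=m}\sigma(u)\le Cr^m. \tag{10}
$$

Because $\pi T_z=\sum_x\pi T_{xz}$ and $T_z\mathbf 1=\sum_xT_{zx}\mathbf 1$, the words of a single length $d$ already give both spans in Definition 3. Index a matrix by pairs of such words and write

$$
\big(P(z_1uz_2)\big)_{z_1,z_2}=UT_uV.
$$

Here $U$ has a left inverse and $V$ has a right inverse. The matrix with entries $P(z_1u)P(uz_2)/P(u)$ has rank one, and $\sigma(u)$ is the operator-norm distance from $T_u$ to the matrices of rank at most one. Hence

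$$
\sigma(u)\le C\sum_{z_1,z_2}\Big|P(z_1uz_2)-\frac{P(z_1u)P(uz_2)}{P(u)}\Big|.
$$

Words with $P(u)=0$ have $T_u=0$ and can be omitted. The conditional mutual information between the outer blocks, given the middle block, is

$$
\sum_{j=1}^d(h_{m+j}-h_{m+d+j})\le d\,(h_{m+1}-h).
$$

Summing over $u$ and applying Pinsker's inequality proves Eq. (10).

We will use $\sigma$ through the following observation. If $H=U_1T_uV_1$ is a $2\times2$ matrix and $U_1,V_1$ have bounded norms, then

$$
|\det H|\le C\sigma(u)\max_{i,j}|H_{ij}|. \tag{11}
$$

Indeed, $|\det H|$ is the product of the two singular values of $H$, and the smaller one is at most $C\sigma(u)$.

### B. Differentiating one position at a time

Fix $awb$ with $P(awb)>0$. Set

$$
\alpha_0=\pi,\quad\alpha_1=\pi T_a,\quad\beta_0=\mathbf 1,\quad\beta_1=T_b\mathbf 1,\quad p_{ij}=\alpha_iT_w\beta_j .
$$

Then $\alpha_1\le\alpha_0$ and $\beta_1\le\beta_0$. The product rule gives

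$$
\iota'=\sum_{i,j\in\{0,1\}}(-1)^{i+j}\frac{p_{ij}'}{p_{ij}}=\Delta_{\rm left}+\sum_{k=1}^L\Delta_k+\Delta_{\rm right},
$$

according to whether the derivative falls on $\alpha_i$, on the $k$th factor of $T_w$, or on $\beta_j$.

For each $i$, the contribution to $\Delta_{\rm left}$ is $\pm\det H/(p_{i0}p_{i1})$, where

$$
H=\begin{pmatrix}\alpha_i\\ \alpha_i'\end{pmatrix}T_w\,\begin{pmatrix}\beta_0&\beta_1\end{pmatrix}.
$$

The entries of $H$ are $O(p_{i0})$, and $p_{11}\le p_{i1}$. Eq. (11), with the mirror argument on the right, gives

$$
P(awb)\big(|\Delta_{\rm left}|+|\Delta_{\rm right}|\big)\le C\sigma(w). \tag{12}
$$

For $\Delta_k$, consider any factorization $w=uyv$ in which $y$ covers position $k$. The words $u$ and $v$ may be empty. Let $N$ be the product $T_y$ with the factor at position $k$ differentiated, so that $|N|\le CT_y$. Define

$$
\mathbf a_i=\alpha_iT_u,\quad \mathbf b_j=T_v\beta_j,\quad n_{ij}=\mathbf a_iN\mathbf b_j,\quad \tilde{\mathbf a}=\mathbf a_1-\frac{p_{10}}{p_{00}}\mathbf a_0,\quad \tilde{\mathbf b}=\mathbf b_1-\frac{p_{01}}{p_{00}}\mathbf b_0 .
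$$

Then $\Delta_k=\sum(-1)^{i+j}n_{ij}/p_{ij}$, and each ratio is bounded. Since $P(awb)=p_{11}$ and $Q(awb)=p_{10}p_{01}/p_{00}$, direct expansion gives

$$
Q\,\Delta_k=\tilde{\mathbf a}N\tilde{\mathbf b}-(P-Q)\frac{n_{11}}{p_{11}}.
$$

Hence

$$
P|\Delta_k|\le|\tilde{\mathbf a}N\tilde{\mathbf b}|+C|P-Q|. \tag{13}
$$

The column $\mathbf g=T_{yv}\mathbf 1/P(yv)$ is bounded, since it is nonnegative and $\pi\mathbf g=1$. It satisfies $\mathbf a_i\mathbf g=p_{i0}/P(yv)$. For the coordinate column $\mathbf e_s$,

$$
\frac{P(w)}{P(yv)}\,\tilde{\mathbf a}_s=\det\left[\begin{pmatrix}\alpha_1\\ \alpha_0\end{pmatrix}T_u\begin{pmatrix}\mathbf e_s&\mathbf g\end{pmatrix}\right].
$$

The entries of this matrix are at most $(\mathbf a_0)_s+P(w)/P(yv)$, so Eq. (11) bounds $\tilde{\mathbf a}$. The mirror argument, with the probability row $\pi T_{uy}/P(uy)$, bounds $\tilde{\mathbf b}$. Using $\pi>0$, we get the entrywise estimates

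$$
|\tilde{\mathbf a}|\le C\sigma(u)\Big(\pi+\frac{P(yv)}{P(w)}\,\pi T_u\Big),\qquad |\tilde{\mathbf b}|\le C\sigma(v)\Big(\mathbf 1+\frac{P(uy)}{P(w)}\,T_v\mathbf 1\Big).
$$

Multiplying these against $|N|\le CT_y$ yields

$$
|\tilde{\mathbf a}N\tilde{\mathbf b}|\le C\sigma(u)\sigma(v)\Big[P(y)+3\,\frac{P(uy)P(yv)}{P(w)}\Big]. \tag{14}
$$

### C. Choosing the core

Call a word $z$ with $|z|\ge2$ and $P(z)>0$ *surprising* if $\iota(z)<-L^{-2}$. Such a word satisfies $P(z)\le L^2\big(Q(z)-P(z)\big)$. By Eq. (2), the surprising words of length $j$ have total probability at most $CL^2r^j$. The same bound holds trivially for all words of length $j=1$.

Choose the core $y=x_{s_0:t_0}$ to be a longest surprising subword of $w=x_{1:L}$ that covers position $k$. If there is none, let $y=x_k$. A telescoping sum gives

$$
\ln\frac{P(w)P(y)}{P(uy)P(yv)}=\sum_{s=1}^{s_0-1}\ \sum_{t=t_0+1}^{L}\iota(x_{s:t})\ \ge\ -1 .
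$$

The inequality holds because there are at most $L^2$ terms, and each of their words covers position $k$ and is longer than $y$, so none is surprising. The bracket in Eq. (14) is therefore at most $(1+3e)P(y)$.

Now sum Eq. (13) over all $awb$. There are at most $L^2$ choices for the lengths of $u$, $y$ and $v$. For each choice, Eq. (10) and the bound on the probability of cores give

$$
\sum_u\sigma(u)\sum_{\text{cores }y}P(y)\sum_v\sigma(v)\le CL^2\,r^{|u|+|y|+|v|}=CL^2r^L .
$$

With Eq. (2), this shows that $\mathbb E|\Delta_k|\le CL^4r^L$. Summing over $k$, and using Eqs. (10) and (12) for the two ends, proves Eq. (9) and hence Theorem 2. ∎

## VI. Beyond hidden Markov models

For Theorem 3, we use the fact that a smooth function can have a small value and a large derivative only on a small set. The following is a dimension-free, vector-valued form of a Glaeser-type inequality. Scalar weak-type estimates of this kind appear in Ref. [12]. App. A gives a proof.

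**Lemma.** *Let $\xi$ be a $C^2$ map from $[-2,2]$ to a Euclidean space, with $\|\xi'\|_2\le M$ and $\|\xi''\|_2\le M$. For every $R>0$, the set of $t\in[-1,1]$ at which $\|\xi'\|_2^2>RM\|\xi\|_2$ has measure at most $54/R$.*

The theorem is local. After an affine change of parameter, we may assume that $\Theta$ contains the closed ball of radius $3$, and prove the claim in the unit ball.

Let $\xi=\sqrt P-\sqrt Q$, viewed as a vector indexed by the words $awb$ with $Q>0$. Squared Hellinger distance is at most relative entropy, so

$$
\|\xi\|_2^2\le h_{L+1}-h_{L+2}.
$$

Put $\psi=\ln Q=\ell(aw)+\ell(wb)-\ell(w)$. The words $AW$, $WB$ and $W$ have the same laws under $Q$ as under $P$. Definition 4 therefore bounds the means of $(\psi')^4$, $(\psi'')^2$, $s_A^4$ and $s_B^4$ by $CM_L^2$ under both laws. Since

$$
(\sqrt Q)'=\tfrac12\psi'\sqrt Q,\qquad(\sqrt Q)''=\big(\tfrac12\psi''+\tfrac14(\psi')^2\big)\sqrt Q,
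$$

and likewise for $P$, both $\|\xi'\|_2$ and $\|\xi''\|_2$ are at most $CM_L$.

Wherever $P>0$, we have $\sqrt P\,\iota'=2\xi'-\xi\psi'$. The Cauchy–Schwarz inequality, together with $\xi^2\le P+Q$, gives

$$
\|\xi\psi'\|_2^2\le\|\xi\|_2\,\|\xi(\psi')^2\|_2\le CM_L\|\xi\|_2,
$$

$$
\Big|\sum(P-Q)s_As_B\Big|\le\|\xi\|_2\,\big\|(\sqrt P+\sqrt Q)s_As_B\big\|_2\le CM_L\|\xi\|_2 .
$$

Eq. (3) thus implies

$$
|f_{L+2}-f_{L+1}|\le8\|\xi'\|_2^2+CM_L\|\xi\|_2 . \tag{15}
$$

Apply the Lemma with $R=L^2$ along each line in the chosen direction. By Fubini's theorem, $\|\xi'\|_2^2\le CL^2M_L\|\xi\|_2$ outside a subset of the unit ball of measure $O(L^{-2})$. By the Borel–Cantelli lemma, almost every parameter lies in only finitely many of these subsets. Substituting into Eq. (15), in finitely many directions, proves Theorem 3. ∎

The constant two is optimal in both upper bounds. Monotone families are regular, and Sec. IV D gives open sets of parameters on which the ratio is as close to two as we like. Two-state monotone models are also minimal, since the outer vectors in Eq. (4) do not vanish identically.

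## VII. A hierarchy of examples

### A. Finite Markov order

At finite Markov order both relaxation times vanish, and the question is when $f_L$ reaches $f$. Ref. [1] conjectured that this happens as soon as $L$ exceeds the *cryptic order*. This is the least $k$ for which $X_{1:\infty}$ determines the causal state after $k$ symbols. The conjecture fails by an arbitrary amount.

Fix $m\ge1$ and $0<\theta<1$. Concatenate independent blocks, chosen as

$$
*\ \text{ with probability }\tfrac12,\qquad (\,0^m\,)\ \text{ with probability }\tfrac\theta2,\qquad [\,0^m\,]\ \text{ with probability }\tfrac{1-\theta}2,
$$

and take the stationary version. The star and the four brackets are symbols of the alphabet. The causal state is the unfinished remainder of the current block. The future reveals this remainder, so the cryptic order is zero. Every nonzero symbol determines the next state, and the longest run of zeros has length $m$, so the Markov order is $m+1$.

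In Eq. (3) with $L=m$, only $w=0^m$ contributes. Given this window, $A$ and $B$ are matching brackets, and they are round with probability $\theta$. Thus $s_A=s_B=-\iota'$. Since $f_{m+2}=f$ by Ref. [2],

$$
f_{m+1}-f=\frac{P(0^m)}{\theta(1-\theta)}>0 .
$$

The Markov-order cutoff is therefore sharp even at cryptic order zero.

### B. Finite unifilar presentations

A finite *ε-machine* is an HMM with $\pi>0$ in which each row of each $T_x$ has at most one nonzero entry, and in which distinct states generate distinct laws for the future. App. B shows that

$$
\|f_L-f\|\le CL^2\,(h_L-h), \tag{16}
$$

so that $\tau_F\le\tau_H$ for these models.

The Even process attains equality. There $|f_L-f|\asymp p^{L/2}$ by Ref. [1]. Also $h_L-h=O(p^{L/2})$, because only the all-ones word fails to reveal the state.

No reverse inequality holds in general. Observing an unknown coin alongside an independent known process gives $\tau_F=0$, whatever the value of $\tau_H$.

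### C. No finite unifilar presentation

The Simple Nonunifilar Source studied in Ref. [1] is the minimal HMM

$$
T_0=\begin{pmatrix}1-p&p\\0&1-q\end{pmatrix},\qquad T_1=\begin{pmatrix}0&0\\q&0\end{pmatrix}.
$$

Take $0<q<p<1$, with $q$ unknown. App. C shows that

$$
f_{L+2}-f_{L+1}\sim\frac{2(p-q)}{(p+q)(1-q)^2}\,(1-p)^L, \tag{17}
$$

$$
h_{L+1}-h_{L+2}\sim\frac{q^2(p-q)^3}{2p^2(p+q)(1-q)^2}\left[\frac{(1-p)^2}{1-q}\right]^L. \tag{18}
$$

The slowest mode of the information rate is thus absent from the entropy. The ratio

$$
\frac{\tau_F}{\tau_H}=2-\frac{\ln(1-q)}{\ln(1-p)}
$$

takes every value in $(1,2)$. At the values $p=1/2$ and $q=1/3$ used in Ref. [1], the two decays are $(1/2)^L$ and $(3/8)^L$.

### D. Nonminimal models

Let states and symbols be $\pm1$, and fix $0<\lambda<1$. For $|\theta|<1$, let $\pi$ be uniform and set

$$
(T_x)_{ij}=\tfrac12(1+\theta xi)\big[\lambda\,\mathbb 1_{j=i}+(1-\lambda)\,\mathbb 1_{j=x}\big].
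$$

At $\theta=0$ the output is a fair coin, so $\tau_H=0$. The hidden state nevertheless keeps a fading record of the output. The conditional score of the next symbol $x$ is

$$
x\,\mathbb E[Z_L\mid x_{1:L}]=x\,(1-\lambda)\sum_{k=0}^{L-1}\lambda^kx_{L-k}.
$$

Hence $f_{L+2}-f_{L+1}=(1-\lambda)^2\lambda^{2L}$, and $\tau_F$ can be any positive number. This family is regular. So minimality cannot be dropped from Theorem 2, and "almost every" cannot be dropped from Theorem 3.

## VIII. Conclusion

Learning and prediction are driven by the same belief-state dynamic, but they need not settle together. Entropy responds to the square of the dependence that survives across an observation window, while Fisher information can respond to that dependence directly. This separates the two relaxation times for every monotone HMM.

The separation is bounded. For minimal finite HMMs, and almost everywhere in any regular family, the information rate relaxes within twice the relaxation time of the entropy rate. No smaller factor is possible, even with two hidden states and two symbols.

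## Appendix A: Proof of the Lemma

Divide $\xi$ by $M$, so that $M=1$, and let $\mathcal B$ be the set in question. For $t_0\in\mathcal B$, put $v=\|\xi'(t_0)\|_2\in(0,1]$. Let $J$ be the open interval of length $v$ centered at $t_0$. For $t_0+t\in J$, Taylor's theorem gives

$$
\|\xi'(t_0+t)\|_2\le\tfrac32v,\qquad\|\xi(t_0+t)\|_2\ge\tfrac34v|t|-v^2/R .
$$

If $t_0+t$ also lies in $\mathcal B$, these bounds force $|t|<13v/(3R)$. Thus $|\mathcal B\cap J|\le9|J|/R$.

Any compact subset of $\mathcal B$ is covered by finitely many such intervals. In a minimal subcover, no point lies in more than two of them. They all lie in $[-3/2,3/2]$, so their total length is at most $6$. The compact subset therefore has measure at most $54/R$, and inner regularity finishes the proof. ∎

## Appendix B: Finite ε-machines

We compare both rates with the uncertainty about the current state, in the spirit of Ref. [13]. Let $\eta$ and $\eta^+$ be the laws of $Z_L$ given $X_{1:L}$ and $X_{1:L+1}$, respectively. Define

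$$
U_L=\mathbb E[1-\eta_{Z_L}]=\mathbb E\big[1-\|\eta\|_2^2\big].
$$

By Jensen's inequality, $\mathbb E[1-\eta^+_{Z_L}]\le U_L$.

Let $g(i,x)$ be the logarithmic derivative of $(T_x\mathbf 1)_i$, and let $\varphi_i=O(L)$ be that of $(\pi T_w)_i$. Set each to zero where the entry vanishes. The conditional score of $x$ after $w$ is

$$
s=\sum_i\eta_i^+\big(\varphi_i+g(i,x)\big)-\sum_i\eta_i\varphi_i .
$$

Consequently,

$$
|s-g(Z_L,X_{L+1})|\le CL\big[(1-\eta_{Z_L})+(1-\eta^+_{Z_L})\big].
$$

Put $f_*=\mathbb E\,g(Z_0,X_1)^2$, which is the closed-form rate of Ref. [1]. Since $f_{L+1}=\mathbb Es^2$ and $s=O(L)$, we obtain $|f_{L+1}-f_*|\le CL^2U_L$.

Next, choose $d$ so that the laws $P_i$ of the next $d$ symbols from the different states are pairwise distinct. Unifilarity gives $\mathrm H[X_{1:j}\mid Z_0]=j\,\mathrm H[X_1\mid Z_0]$ for every $j$, and hence $h=\mathrm H[X_1\mid Z_0]$. By Pinsker's inequality,

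$$
d\,(h_{L+1}-h)\ge\mathrm I[Z_L;X_{L+1:L+d}\mid X_{1:L}]\ge\tfrac14\,\mathbb E\sum_{i,j}\eta_i\eta_j\|P_i-P_j\|_2^2\ge c\,U_L .
$$

Thus $U_L\to0$ and $f=f_*$, and Eq. (16) follows. ∎

## Appendix C: The Simple Nonunifilar Source

Since $T_1$ has rank one at every parameter, only $w=0^L$ contributes to Eqs. (2) and (3). Its probability is [1]

$$
z_L=\frac{p^2(1-q)^L-q^2(1-p)^L}{p^2-q^2}.
$$

Given this window, each neighbor equals $0$ with probability $r_L=z_{L+1}/z_L$. We have $r_L\to1-q$ and $\partial_qr_L\to-1$. Moreover $(P-Q)(a0^Lb)=(-1)^{a+b}D_L$, where

$$
D_L=z_{L+2}-\frac{z_{L+1}^2}{z_L}=-\frac{p^2q^2(1-p)^L(1-q)^L}{(p+q)^2\,z_L}\sim-\frac{q^2(p-q)}{p+q}(1-p)^L .
$$

Since $D_L/z_L\to0$, a second-order expansion of the relative entropy gives

$$
h_{L+1}-h_{L+2}\sim\frac{D_L^2}{2z_L\,r_L^2(1-r_L)^2},
$$

which is Eq. (18).

The logarithmic derivatives of $D_L$ and $Q$ are $O(L)$. Hence $\mathbb E[(\iota')^2]=O(L^2D_L^2/z_L)=o(|D_L|)$. The remaining term in Eq. (3) is

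$$
-2D_L\left[\frac{\partial_qr_L}{r_L(1-r_L)}\right]^2,
$$

which gives Eq. (17). ∎
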